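# The Exact Minimax Risk for Block Dense Weighted Networks with Linear Sociability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear sociability model of Leinwand and Pipiras, edge weights between each pair of communities are additive in node effects. Their main theorem bounds the error of estimating the mean network up to a constant factor. We find the minimax risk exactly. Suppose there are $n$ nodes, Gaussian errors of variance $\sigma^2$, and $K\le n/3$ communities, none holding more than a small fixed fraction of the nodes. Then the minimax squared Frobenius risk equals $\sigma^2(2nK-K^2+K)$, which is also its value when the communities are known. No separation between communities is assumed. If a community may hold half of the nodes, the identity fails by a term of order $\sigma^2n$. We also give concentration inequalities for unknown $K$ and for unknown or unequal variances, a rate-optimal polynomial-time estimator, and a faster rate when each node has a single sociability.

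**Keywords:** Weighted Networks; Degree Correction; Minimax Risk; Multiple Shrinkage; Aggregation

## 1 Introduction

Consider a dense weighted network whose $n$ nodes are divided into $K$ communities. In the Normal linear sociability model (LSM) of Leinwand and Pipiras (2021), the weight joining $u\in i$ to $v\in j$ is, after a known transformation,
$$A_{uv}=\gamma_{ij}+\alpha_{ij}Z_u^{(j)}+\alpha_{ji}Z_v^{(i)}+\sigma_{ij}\epsilon_{uv}=:P_{uv}+\xi_{uv}.\tag{1}$$
Here $Z_u^{(j)}$ is the sociability of node $u$ toward community $j$, and the $\epsilon_{uv}$, $u<v$, are i.i.d. $\mathcal N(0,1)$. How accurately can $P$ be estimated, and how much is lost by not knowing the communities?

Leinwand and Pipiras (2021, Appendix A), building on Noroozi, Rimal and Pensky (2021), show that penalized least squares over all partitions satisfies
$$\|\hat P-P\|_F^2\le C\sigma_{\max}^2\,(nK+K^2\log n+n\log K+t)\tag{2}$$
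with probability at least $1-3e^{-t}$, where $\sigma_{\max}=\max\sigma_{ij}$. They also treat a common unknown variance when $K$ is at most of order $n/\sqrt{\log n}$.

For a common variance $\sigma^2$, general results on aggregation already improve (2). The estimators of Leung and Barron (2006) and Bellec (2018, Theorem 5.1) match least squares with known communities up to an additive $C\sigma^2n\log K$. This is the best bound we know of for (1). Its remainder is the logarithm of the number of partitions, and in the Gaussian stochastic block model such a term is necessary (Gao, Lu, Ma and Zhou, 2016).

We show that in the LSM the remainder can be zero. Two partitions are confused only when $P$ nearly fits both. In that case $P$ has a more economical description, and shrinking toward it recovers more than the confusion costs. Our contributions are:

- **The exact minimax risk** $\sigma^2(2nK-K^2+K)$, in finite samples, when no community is too large (Theorem 4.1).
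- **Sharper concentration.** With $K$ unknown, the remainder $n\log K$ becomes $ne^{-cn/m}$, where $m$ is the largest community size. With unequal variances, (2) becomes $4\sigma_{\max}^2nK+C\sigma_{\max}^2(n+t)$ (Theorem 4.2).
- **A converse.** When large communities are allowed, the cost of not knowing them has order exactly $\sigma^2n$ (Theorem 4.4).
- **Two extensions.** The rate $\sigma_{\max}^2nK$ is attainable in polynomial time. If $Z_u^{(j)}$ does not depend on $j$, the optimal rate is $\sigma_{\max}^2(K^2+n\log K)$ (Section 5).

Several tools come from earlier work. Our exactly minimax estimator combines the exponential weights of Leung and Barron (2006) with the superharmonic shrinkage of Stein (1981) and its multiple-target form due to George (1986). The concentration results use the $Q$-aggregate of Dai, Rigollet, Xia and Zhang (2014), in the form given by Bellec (2018). Bellec and Yang (2020) observed that distances between the aggregated estimators can replace their number, and obtained a remainder $C\sigma^2$ for ordered smoothers. Related local bounds appear in Mourtada, Vaškevičius and Zhivotovskiy (2023). The new ingredients here are the geometry of the LSM subspaces and a comparison showing that shrinkage pays for the entire remainder.

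Section 2 sets up the model, and Section 3 treats known communities. Section 4 contains the main results and Section 5 the extensions. Three auxiliary lemmas are proved in the appendix.

## 2 Model formulation

Let $\mathcal H$ be the space of symmetric $n\times n$ matrices with zero diagonal. It has dimension $N=\binom n2$. We give it the inner product $\langle X,Y\rangle=\sum_{u<v}X_{uv}Y_{uv}$ and norm $|\cdot|$, so that $\|X\|_F^2=2|X|^2$. The letters $c,C$ denote positive universal constants.

For a partition $z$ of the nodes, let $z(u)$ be the community of $u$, let $n_i$ be the size of community $i$, and set
$$V_z=\{X\in\mathcal H:\ X_{uv}=\psi_{u,z(v)}+\psi_{v,z(u)}\text{ for } u\ne v,\text{ for some }\psi\in\mathbb R^{n\times K}\}.$$
We condition on the sociabilities. Then (1) says that $P\in V_z$, and $V_z$ is the set over which Leinwand and Pipiras fit a given partition. It is a linear space, and it grows when $z$ is refined. Write $d_z$ for its dimension and $\Pi_z$ for the orthogonal projection of $\mathcal H$ onto it.

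We use two noise conditions:

- **(G)** The $\xi_{uv}$, $u<v$, are i.i.d. $\mathcal N(0,\sigma^2)$.
- **(SG)** $\mathbb Ee^{\langle x,\xi\rangle}\le e^{\sigma_{\max}^2|x|^2/2}$ for all $x\in\mathcal H$.

Condition (SG) covers (1) with arbitrary $\sigma_{ij}\le\sigma_{\max}$. In all proofs we rescale so that $\sigma=1$ or $\sigma_{\max}=1$.

Let $\mathcal Z(K,m)$ be the set of partitions into $K$ nonempty communities of size at most $m$. Under (G), with $\sigma$ known, the minimax risk is
$$\mathcal R(n,K,m)=\inf_{\hat P}\ \sup_{z\in\mathcal Z(K,m)}\ \sup_{P\in V_z}\mathbb E\|\hat P-P\|_F^2 .$$

To compare partitions, let $L_z$ be the $n\times n$ projection that averages a vector within each community. Define
$$\delta(z,z')=\|L_z-L_{z'}\|_F^2,\qquad \Delta=\Pi_{z'}-\Pi_z,\qquad \rho(z,z')=\operatorname{tr}\Delta^2,\qquad M_{zz'}=\Pi_z(I-\Pi_{z'})\Pi_z .$$
We omit the arguments when they are clear. Lemma A.1 shows that $\rho$ has the order of $n\delta$. Lemma A.2 counts the partitions near a given one.

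## 3 Estimation with known communities

A block joining two different communities contributes $n_i+n_j-1$ dimensions to $V_z$. A block within a community contributes $\min\{n_i,\binom{n_i}2\}$. Summing over blocks gives
$$\frac{(K-1)n}2\le d_z\le d(n,K):=nK-\binom K2,\tag{3}$$
with equality on the right when every community has at least three nodes.

Under (G), the least squares estimator $\Pi_zA$ has Frobenius risk $2\sigma^2d_z$. It is minimax on $V_z$, since the Bayes risks of the priors $\mathcal N(0,\nu\Pi_z)$ tend to this value as $\nu\to\infty$. Taking $z$ as balanced as possible, we get, for $K\le n/3$ and integer $m\ge n/K$,
$$\mathcal R(n,K,m)\ge2\sigma^2d(n,K)=\sigma^2(2nK-K^2+K).\tag{4}$$

## 4 Estimation with unknown communities

### 4.1 Exact minimax risk

**Theorem 4.1.** *There is a universal $c_0>0$ such that, for all integers with $K\le n/3$ and $n/K\le m\le c_0n$,*
$$\mathcal R(n,K,m)=\sigma^2(2nK-K^2+K).$$
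*Moreover, under (G), the estimator $\tilde P$ in (7) below satisfies*
$$\mathbb E\|\tilde P-P\|_F^2\le\mathbb E\|\Pi_zA-P\|_F^2\qquad\text{for every }z\in\mathcal Z(K,m)\text{ and }P\in V_z .$$

**Proof.** By (3) and (4), it suffices to prove the second claim. Write $\mathcal Z=\mathcal Z(K,m)$ and $\mu=n/m$. Since $n\ge\mu\ge1/c_0$, we may assume $n\ge1024$. For a pair of partitions, put
$$s=n\sqrt\delta,\qquad S=n\max(\delta,\sqrt\delta).$$
Then $s\le S$, and $\rho\le32S$ by Lemma A.1.

*Step 1: counting.* Let $\phi=\sup_{a>0}a\log(1+8a^{-1}e^{-a\mu/16})$. The expression inside the supremum is at most $\min(\sqrt{8a},\,8e^{-a\mu/16})$, so $\phi\to0$ as $\mu\to\infty$. For $z\in\mathcal Z$ and every $a>0$, Lemma A.2 gives
$$\log\#\{z':\delta\le r\}\le anr+2n\phi/a .$$
Optimizing over $a$ and setting $\varepsilon=\sqrt{8\phi}$, we obtain
$$\#\{z':s(z,z')\le y\}\le e^{\varepsilon y},\qquad y>0.\tag{5}$$
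Take $c_0$ small enough that $\varepsilon\le1/2048$. The count includes $z$ itself, so $s\ge(\log2)/\varepsilon\ge1$ whenever $z'\ne z$. The constants $c_1,c_2,c_3$ below do not depend on $c_0$.

*Step 2: shrinkage within one subspace.* For each $z\in\mathcal Z$ we construct a smooth map $g_z:\mathcal H\to V_z$ such that $\Gamma_z:=\operatorname{div}g_z-|g_z|^2$ satisfies
$$\Gamma_z(y)\ge c_1\frac{sS}{S+|\Delta y|^2}\qquad\text{for all }y\in\mathcal H,\ z'\in\mathcal Z\setminus\{z\}.\tag{6}$$

Split $\mathcal Z\setminus\{z\}$ into $J_0=\{\delta<4\}$ and $J_\ell=\{4^\ell\le\delta<4^{\ell+1}\}$, $\ell\ge1$. Fix a nonempty $J_\ell$ and put $p=4^\ell n/1024\ge1$. By (5), $|J_\ell|\le e^p$. For $z'\in J_\ell$ define
$$Q=M_{zz'}/\delta,\qquad q_{z'}(y)=n+\langle y,Qy\rangle .$$
Lemma A.1 gives $\operatorname{tr}Q\ge n/8$ and $\|Q\|_{op}\le16\cdot4^{-\ell}$. Since $|Qy|^2\le\|Q\|_{op}\,q_{z'}$, the Laplacian satisfies
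$$-\nabla^2q_{z'}^{-p}=p\,q_{z'}^{-p-1}\Big(2\operatorname{tr}Q-4(p+1)\frac{|Qy|^2}{q_{z'}}\Big)\ge\frac{pn}8\,q_{z'}^{-p-1}.$$

Let $F=\sum_{z'\in J_\ell}q_{z'}^{-p}$ and $g^{(\ell)}=-\nabla\log F$, which takes values in $V_z$. By the power mean inequality,
$$\operatorname{div}g^{(\ell)}-|g^{(\ell)}|^2=-\frac{\nabla^2F}F\ge\frac{pn}8\,\frac{\sum q_{z'}^{-p-1}}{\sum q_{z'}^{-p}}\ge\frac{pn}8\Big(\frac F{|J_\ell|}\Big)^{1/p}\ge\frac{pn}{8e}\max_{z'\in J_\ell}\frac1{q_{z'}}.$$

Set $g_z=\sum_\ell2^{-\ell-1}g^{(\ell)}$, summing over nonempty classes. Convexity of $|\cdot|^2$ gives $\Gamma_z\ge c\,2^\ell n^2/q_{z'}$ for every $\ell$ and every $z'\in J_\ell$. Now $2^\ell\ge\frac12\max(1,\sqrt\delta)$ and $sS=n^2\delta\max(1,\sqrt\delta)$. Also
$$\delta\,q_{z'}(y)=n\delta+|(I-\Pi_{z'})\Delta y|^2\le S+|\Delta y|^2 .$$
This proves (6). The right side of (6) is symmetric in $z,z'$, so it also bounds $\Gamma_{z'}(y)$ from below.

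*Step 3: the estimator.* Define
$$r_z=|A-\Pi_zA|^2+2d_z-N,\qquad w_z=\frac{e^{-r_z/8}}{\sum_{z'\in\mathcal Z}e^{-r_{z'}/8}},\qquad \tilde P=\sum_{z\in\mathcal Z}w_z\big(\Pi_zA-g_z(A)\big).\tag{7}$$
This is a smooth function of $A$ whose derivatives grow at most polynomially. By the formula of Stein (1981), its risk $\mathbb E|\tilde P-P|^2$ is the expectation of
$$U=|A-\tilde P|^2+2\operatorname{div}\tilde P-N.$$

Write $h_z=\Pi_zA-g_z$. Let $\operatorname{Var}$ and $\operatorname{Cov}$ denote the traces of the variance and covariance over $z$ under the weights $w$. We have $g_z\perp A-\Pi_zA$ and $\nabla w_z=\frac14w_z(\Pi_zA-\sum_{z'}w_{z'}\Pi_{z'}A)$. Hence
$$U=\sum_zw_z\big(r_z+|g_z|^2-2\operatorname{div}g_z\big)-\operatorname{Var}(h)+\tfrac12\operatorname{Cov}(h+g,h).$$
The last two terms sum to
$$\tfrac12\operatorname{Cov}(g,h)-\tfrac12\operatorname{Var}(h)\le\tfrac18\operatorname{Var}(g)\le\sum_zw_z|g_z|^2 .$$
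Thus $U\le\sum_zw_z(r_z-2\Gamma_z)$, with $\Gamma_z$ evaluated at $A$.

From now on fix $z\in\mathcal Z$ and $P\in V_z$, and put $D_{z'}=r_{z'}-r_z$. Since $\mathbb Er_z=d_z$,
$$\mathbb E|\tilde P-P|^2-d_z\le\sum_{z'\ne z}\mathbb E\big[w_{z'}(D_{z'}-\Gamma_{z'})\big]-\mathbb E\sum_{z'\in\mathcal Z}w_{z'}\Gamma_{z'}.\tag{8}$$

*Step 4: the first term of (8).* For $z'\ne z$ let $b=|\Delta P|^2$. Call $z'$ *near* if $b\le100S$, and *far* otherwise. Put $x=s$ for near partitions and $x=b$ for far ones, so that $x\ge s$.

Let $\mathcal B_{z'}$ be the event $|\Delta\xi|^2>100S$. Lemma A.3 with $B=\Delta^2/4$ gives
$$\mathbb P(\mathcal B_{z'})\le e^{3\rho/8-25S}\le e^{-s}.$$
Off this event, $|\Delta A|^2\le2b+200S$. So (6) yields, in both cases,
$$\min(\Gamma_z,\Gamma_{z'})\ge c_2s^2/x\quad\text{off }\mathcal B_{z'},\qquad c_2=c_1/401.\tag{9}$$

Suppose $z'$ is near. Since $w_{z'}\le e^{-D_{z'}/8}$,
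$$w_{z'}(D_{z'}-\Gamma_{z'})\le(D_{z'}-\Gamma_{z'})_+\,e^{-D_{z'}/8}\le8e^{-\Gamma_{z'}/8}.$$
By (9) and $\Gamma_{z'}\ge0$, the expectation is at most $8(e^{-s}+e^{-c_2s/8})$.

Suppose $z'$ is far. From $\langle P,\Delta P\rangle=-b$ we get
$$D_{z'}=b-2\langle\xi,\Delta P\rangle-\big(\langle\xi,\Delta\xi\rangle-\operatorname{tr}\Delta\big)+\operatorname{tr}\Delta .$$
Here $|\operatorname{tr}\Delta|\le\rho\le0.32\,b$, so Lemma A.3 gives
$$\log\mathbb Ee^{-D_{z'}/16}\le-\frac b{16}+\frac\rho{16}+\frac\rho{128}+\frac b{64}\le-\frac b{50}.$$
As $w_{z'}\le\min(1,e^{-D_{z'}/8})$, it follows that
$$\mathbb Ew_{z'}\le e^{-b/50},\qquad \mathbb E\,w_{z'}(D_{z'})_+\le16e^{-b/50}.\tag{10}$$

Let $2c_3=\min(1/50,c_2/8)$ and $\eta=\sum_{z'\ne z}e^{-c_3s}$. Let $x_*\ge1$ be the smallest value of $x$ over $z'\ne z$. The first term of (8) is then at most
$$16\sum_{z'\ne z}e^{-2c_3x}\le16\eta\,e^{-c_3x_*}\le\frac{16\eta}{c_3x_*}.\tag{11}$$

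*Step 5: the second term of (8).* By (10) and Markov's inequality, with probability at least $1-3\eta$ no event $\mathcal B_{z'}$ occurs and the far partitions have total weight at most $1/2$. On this event, (9) applied to the minimizer of $x$ gives $\Gamma_z\ge c_2/x_*$. It also gives $\Gamma_{z'}\ge c_2s\ge c_2/x_*$ for every near $z'$. Therefore
$$\mathbb E\sum_{z'\in\mathcal Z}w_{z'}\Gamma_{z'}\ge\frac{(1-3\eta)c_2}{2x_*}.\tag{12}$$

Finally, for $\varepsilon<c_3$, (5) implies
$$\eta\le\int_0^\infty c_3e^{-c_3y}(e^{\varepsilon y}-1)\,dy=\frac\varepsilon{c_3-\varepsilon}.$$
This tends to zero with $c_0$. For a small universal $c_0$, the bound (12) therefore exceeds (11), whatever the value of $x_*$. So the right side of (8) is negative. ∎

The theorem covers balanced communities for every $K$ between a universal constant and $n/3$. It also allows very unequal sizes, including singletons. It does not assert that the communities are recovered, and for many $P$ they cannot be.

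### 4.2 Concentration with an unknown number of communities

We now use all partitions of the nodes. For a probability vector $w$ on them, let $P_w=\sum_zw_z\Pi_zA$. Given $\tau>0$, set $\hat P_\tau=P_{\hat w}$, where $\hat w$ minimizes
$$H(w)=\tfrac12|A-P_w|^2+\sum_zw_z\big(\tfrac12|A-\Pi_zA|^2+2\tau^2d_z\big).$$
This is the $Q$-aggregate of Bellec (2018). It uses neither $K$ nor $m$, and has no penalty for the number of partitions.

**Theorem 4.2.** *Let $z$ have $K$ communities, the largest of size $m$, and let $t>0$.*

*(a) Assume (G), $n\ge8$ and $K\le n/2$, and let $P\in\mathcal H$ be arbitrary. With probability at least $1-e^{-t}$, simultaneously for all $\tau^2\in[\frac78\sigma^2,\frac98\sigma^2]$,*
$$\|\hat P_\tau-P\|_F^2\le\|\Pi_zA-P\|_F^2+C\sigma^2\big(ne^{-cn/m}+t\big).\tag{13}$$

*(b) Assume (SG) and $P\in V_z$, with any $K$. With probability at least $1-e^{-t}$,*
$$\|\hat P_{\sigma_{\max}}-P\|_F^2\le4\sigma_{\max}^2d_z+C\sigma_{\max}^2(n+t).$$

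**Proof.** We start from the deterministic inequality of Bellec (2018, Proposition 3.2). Let $e_z$ be the point mass at $z$. As $H$ is a convex quadratic minimized over the simplex,
$$H(e_z)\ge H(\hat w)+\tfrac12|\Pi_zA-\hat P_\tau|^2.$$
Expanding the squares gives
$$|\hat P_\tau-P|^2\le|\Pi_zA-P|^2+\max_{z'}T_{z'},\qquad T_{z'}=2\langle\xi,\Delta A\rangle-2\tau^2\operatorname{tr}\Delta-\tfrac12|\Delta A|^2.\tag{14}$$
Put $b=|\Delta P|^2$, $B=2\Delta-\frac12\Delta^2$ and $v=(2I-\Delta)\Delta P$. Then
$$T_{z'}=\langle\xi,B\xi\rangle+\langle v,\xi\rangle-2\tau^2\operatorname{tr}\Delta-b/2.$$
Since $\|\Delta\|_{op}\le1$, we have $\|B\|_{op}\le\frac52$, $\operatorname{tr}B^2\le\frac{25}4\rho$ and $|v|^2\le9b$.

(a) We have $\operatorname{tr}B=2\operatorname{tr}\Delta-\rho/2$ and $|\operatorname{tr}\Delta|\le\rho$. So for every allowed $\tau$,
$$T_{z'}\le\bar T_{z'}:=\langle\xi,B\xi\rangle-\operatorname{tr}B+\langle v,\xi\rangle-\rho/4-b/2 .$$
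Lemma A.3 gives $\mathbb Ee^{\bar T_{z'}/100}\le e^{-\rho/800}$. By Lemmas A.1 and A.2,
$$\Lambda:=\log\sum_{z'}e^{-\rho/800}\le\log\sum_{z'}e^{-n\delta/12800}\le Cne^{-cn/m}.$$
By Markov's inequality, $\max_{z'}\bar T_{z'}\le100(\Lambda+t)$ with probability at least $1-e^{-t}$.

(b) For every $y$, the Cauchy–Schwarz inequality gives $|\Pi_{z'}y|^2\le3(|\Pi_zy|^2+\frac12|\Delta y|^2)$. Hence
$$\Pi_z+B=2\Pi_{z'}-\Pi_z-\tfrac12\Delta^2\preceq\tfrac53\Pi_{z'}.$$
So (14), with $\tau=1$, gives $|\hat P_1-P|^2\le2d_z+\max_{z'}T'_{z'}$, where
$$T'_{z'}=\tfrac53|\Pi_{z'}\xi|^2+\langle v,\xi\rangle-2d_{z'}-b/2.$$
Lemma A.3 gives $\mathbb Ee^{T'_{z'}/100}\le e^{-d_{z'}/360}$. At most $k^n$ partitions have $k$ communities, so by (3),
$$\sum_{z'}e^{-d_{z'}/360}\le\Big(\sum_{k\ge1}ke^{-(k-1)/720}\Big)^n\le e^{Cn}.$$
Markov's inequality completes the proof. ∎

When $P\in V_z$, the first term on the right of (13) has the law $2\sigma^2\chi^2_{d_z}$. The remainder is at most $C\sigma^2(n+t)$, and it is at most $C\sigma^2(1+t)$ once $m\le cn/\log n$. Part (b) holds in the full setting of (2). It removes both logarithmic terms, and its leading term is at most twice the lower bound (4).

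### 4.3 Case with unknown $\sigma^2$

Let $\hat\sigma^2$ be the minimum of $|A-\Pi_{z'}A|^2/N$ over partitions $z'$ with at most $n/40$ communities.

**Corollary 4.3.** *Assume (G), $P\in V_z$ and $K\le n/40$. Then $\hat P_{\hat\sigma}$ satisfies (13) with probability at least $1-e^{-t}-Ce^{-cn^2}$.*

**Proof.** Taking $z'=z$ gives $N\hat\sigma^2\le|\xi|^2$. For each candidate $z'$, the residual $|A-\Pi_{z'}A|^2$ is at least the squared norm of the projection of $\xi$ onto $(V_{z'}+\mathbb RP)^\perp$. This space has dimension at least $N-n^2/40-1\ge15N/16$. Chi-square tail bounds and a union bound over at most $n^n$ partitions give $|\hat\sigma^2-1|\le1/8$ with probability at least $1-Ce^{-cn^2}$. Now apply Theorem 4.2(a). ∎

### 4.4 Case with large communities

The restriction $m\le c_0n$ in Theorem 4.1 is necessary up to the value of $c_0$.

**Theorem 4.4.** *If $n$ exceeds a universal constant, $2\le K\le n/20$ and $m\ge\lceil n/2\rceil$, then*
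$$c\sigma^2n\le\mathcal R(n,K,m)-\sigma^2(2nK-K^2+K)\le C\sigma^2n .$$

**Proof.** The upper bound follows by integrating (13).

For the lower bound, let $z_0$ consist of $K-2$ triples and one community containing the remaining nodes, of which there are at least $0.85n$. Let $\mathcal F\subset\mathcal Z(K,m)$ consist of the partitions obtained by splitting this community in two as evenly as possible. For large $n$, $\log|\mathcal F|\ge0.58n$. For $z\in\mathcal F$, the projection $\Pi_z-\Pi_{z_0}$ has rank $k=n-K+1$. Write $\mathcal R/2=d_{z_0}+G$. We must show that $G-k\ge cn$.

Draw $z$ uniformly from $\mathcal F$, and then $X\sim\mathcal N(0,\Pi_z-\Pi_{z_0})$. Put $P=P_0+\sqrt\lambda X$, with $P_0\sim\mathcal N(0,\nu\Pi_{z_0})$ independent. Let $Y=(I-\Pi_{z_0})A$ and $e(\lambda)=\mathbb E|X-\mathbb E(X\mid Y)|^2$. As $\nu\to\infty$, the Bayes risk for the loss $|\cdot|^2$ tends to $d_{z_0}+\lambda e(\lambda)$. Hence $e(\lambda)\le\min(k,G/\lambda)$ for all $\lambda>0$.

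The mutual information satisfies $\frac d{d\lambda}I(X;Y)=e(\lambda)/2$ (Guo, Shamai and Verdú, 2005). So for $\lambda>1$,
$$2I(z;Y)+k\log(1+\lambda)=2I(X;Y)\le k+G\log\lambda,$$
and therefore
$$(G-k)\log\lambda\ge2I(z;Y)-n.\tag{15}$$

We bound $I(z;Y)$ through Hellinger affinities, as in Haussler and Opper (1997). Let $p_z$ be the density of $Y$ given $z$. Let $\theta_1,\dots,\theta_k$ be the principal angles between the ranges of $\Pi_z-\Pi_{z_0}$ and $\Pi_{z'}-\Pi_{z_0}$, so that $\rho=2\sum\sin^2\theta_l$. Put $\kappa=\lambda^2/(4+4\lambda)$. A Gaussian integral and concavity of the logarithm give
$$\int\sqrt{p_zp_{z'}}=\prod_{l=1}^k(1+\kappa\sin^2\theta_l)^{-1/2}\le(1+\kappa)^{-\rho/4}\le e^{-an\delta},$$
where $a=\log(1+\kappa)/64$ and the last step uses Lemma A.1. By Jensen's inequality and Lemma A.2, the conditional entropy of $z$ given $Y$ is
$$\mathbb E\log\sum_{z'\in\mathcal F}\frac{p_{z'}(Y)}{p_z(Y)}\le2\,\mathbb E\log\sum_{z'\in\mathcal F}\sqrt{\frac{p_{z'}(Y)}{p_z(Y)}}\le2\max_z\log\sum_{z'}e^{-an\delta}\le\frac{32n}a .$$
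Choose the constant $\lambda$ so large that this is at most $0.03n$. Then $I(z;Y)\ge0.55n$, and (15) gives $G-k\ge0.1n/\log\lambda$. ∎

## 5 Extensions

### 5.1 Estimation in polynomial time

The estimators above, like the one in (2), range over exponentially many partitions. If only the order of the risk matters, singular value thresholding (Chatterjee, 2015) suffices. We apply it to rectangular blocks in order to avoid the missing diagonal.

Label the nodes by distinct vectors $x_u\in\mathbb F_2^k$, where $k=\lceil\log_2n\rceil$. Each $h\in\mathbb F_2^k$ splits the nodes in two according to $h\cdot x_u$. For each split, take the block of $A$ joining the two parts and discard its singular values below $16\sigma_{\max}\sqrt n$. Let $\check P_{uv}$ be the average of the resulting entries over the splits that separate $u$ from $v$. This takes fewer than $2n$ singular value decompositions and does not use $K$.

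**Proposition 5.1.** *Under (SG), if $P\in V_z$ and $z$ has $K$ communities, then $\|\check P-P\|_F^2\le C\sigma_{\max}^2nK$ with probability at least $1-e^{-n}$.*

**Proof.** Let $\lambda=8\sqrt n$. For a unit vector $y\in\mathbb R^n$, (SG) gives $\mathbb P(|y^\top\xi y|>\lambda/2)\le2e^{-4n}$. A $1/4$-net with at most $9^n$ points shows that $\|\xi\|_{op}\le\lambda$ with probability at least $1-e^{-n}$. We work on this event.

Off its diagonal, $P$ agrees with $\psi E^\top+E\psi^\top$, where $E$ is the $n\times K$ membership matrix. So each block of $P$ has rank at most $2K$. By Weyl's inequality, so does each thresholded block of $A$. Their difference has rank at most $4K$ and operator norm at most $3\lambda$, hence squared Frobenius norm at most $36K\lambda^2$. Exactly half of the splits separate any given pair, so convexity gives $|\check P-P|^2\le72K\lambda^2$. ∎

### 5.2 Global sociabilities

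Leinwand and Pipiras raise the problem of pooling information when each node has one sociability for the whole network. For the LSM, let $\mathcal C_z\subset V_z$ consist of the means in (1) with $Z_u^{(j)}=Z_u$ for all $j$. Let $\bar P$ minimize
$$|A-X|^2+C_0\sigma_{\max}^2\big(K'^2+n\log(2K')\big)$$
over all partitions $z'$ and all $X\in\mathcal C_{z'}$. Here $K'$ is the number of communities of $z'$, and $C_0$ is a suitable universal constant. The analysis is a standard model selection argument (Birgé and Massart, 2001).

**Proposition 5.2.** *In model (1), if $P\in\mathcal C_z$ and $z$ has $K$ communities, then with probability at least $1-e^{-t}$,*
$$\|\bar P-P\|_F^2\le C\sigma_{\max}^2\big(K^2+n\log(2K)+t\big).$$

**Proof.** Write $X\in V_{z'}$ as $X_{uv}=\gamma_{ij}+\psi_{uj}+\psi_{vi}$, with each column of $\psi$ centered within each community. Then $|X|^2$ is the squared norm of the block-constant part plus
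$$\sum_{i,j}\omega_{ij}\sum_{u\in i}\psi_{uj}^2,\qquad\omega_{ij}=n_j\ \ (j\ne i),\qquad\omega_{ii}=(n_i-2)_+ .$$
In these orthogonal coordinates, $\mathcal C_{z'}$ is the closed set on which each $n_i\times K'$ matrix $(\sqrt{\omega_{ij}}\,\psi_{uj})$ has rank at most one.

Suppose first that $\xi$ is standard Gaussian. Its corresponding components $\Xi_i$ are standard Gaussian matrices multiplied on each side by projections. Thus $\mathbb E\|\Xi_i\|_{op}^2\le C(n_i+K')$, and
$$\mathbb E\sup_{X\ne X'\in\mathcal C_{z'}}\frac{\langle\xi,X-X'\rangle^2}{|X-X'|^2}\le K'^2+2\sum_i\mathbb E\|\Xi_i\|_{op}^2\le C(n+K'^2).$$
Let $G_{z'}=\sup\langle\xi,X-P\rangle_+/|X-P|$, over $X\in\mathcal C_{z'}\setminus\{P\}$. If $X'$ is a point of $\mathcal C_{z'}$ nearest to $P$, then $|X'-P|\le|X-P|$ and $|X-X'|\le2|X-P|$. It follows that $\mathbb EG_{z'}\le C\sqrt{n+K'^2}$.

As a function of $\xi$, $G_{z'}$ is convex and 1-Lipschitz. By Jensen's inequality, the bound on its mean persists when some variances are below one. Gaussian concentration and a union bound then give, with probability at least $1-e^{-t}$,
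$$G_{z'}^2\le C_1\big(K'^2+n\log(2K')+t\big)\quad\text{for all }z'.$$

Let $z'$ be the selected partition, and write $\operatorname{pen}$ for the penalty. Comparing the criterion at $\bar P$ and at $P$,
$$|\bar P-P|^2\le2G_{z'}|\bar P-P|+\operatorname{pen}(z)-\operatorname{pen}(z').$$
Use $2G_{z'}|\bar P-P|\le2G_{z'}^2+\frac12|\bar P-P|^2$ and take $C_0=2C_1$. ∎

This class contains the Gaussian stochastic block model, whose minimax risk is at least $c\sigma^2(K^2+n\log K)$ (Gao et al., 2016, Theorem 3.2). The rate is therefore optimal for $K\ge2$. At $K=\sqrt n$ it is $n\log n$, whereas (2) gives $n^{3/2}$.

## 6 Conclusions

In the Normal LSM with a common variance and no large community, the minimax risk is exactly the same whether or not the communities are known. When a community may hold half of the nodes, the two risks differ by order $\sigma^2n$, with no factor of $\log K$.

Some questions remain open. Our value of $c_0$ is very small, and we have not located the community size at which the identity first fails. With unequal variances, our leading term is determined only up to a factor of two. We also do not know whether the exact risk can be attained in polynomial time.

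## Appendix A: Auxiliary results

The first lemma converts distances between partitions into angles between their subspaces, accounting for the absence of self loops.

**Lemma A.1.** *If $z,z'$ have $K,K'$ communities, then*
$$\tfrac14(n-K'-2)(\delta+K-K')\le\operatorname{tr}M_{zz'}\le16n\delta,\qquad\|M_{zz'}\|_{op}\le\min(1,16\delta).$$
*Also $|\operatorname{tr}\Delta|\le\rho\le32n\delta$. If $n\ge8$ and $\min(K,K')\le n/2$, then $\rho\ge n\delta/16$.*

**Proof.** We work in the space of all symmetric matrices with the Frobenius inner product, which gives the same projections on $\mathcal H$. Write $L=L_z$ and $R=I-L$, and use primes for $z'$.

Let $\mathcal U=\{X:RXR=0\}$. Each $X\in\mathcal U$ equals $YL+LY^\top$ with $Y=X-\frac12LX$. So $\mathcal U$ consists of the matrices $\psi E^\top+E\psi^\top$, with $E$ the membership matrix, and $V_z$ is obtained from $\mathcal U$ by erasing diagonals. The orthogonal complement of $V_z$ in $\mathcal H$ is therefore
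$$\mathcal W=\{X\in\mathcal H:X=RXR\}=\{X\in\mathcal H:XL=0\}.$$

*Upper bounds.* For $D=\operatorname{diag}(y)$ we have $\|RDR\|_F^2=y^\top(R\circ R)y$, where $\circ$ is the entrywise product. On a community of size $k$,
$$R\circ R=(1-2/k)I+k^{-2}\mathbf 1\mathbf 1^\top,$$
and every nonzero eigenvalue of this matrix is at least $1/3$.

For $X\in V_z$, let $D$ be the diagonal solution of $RDR=RXR$ with the smallest norm. Then $\|D\|_F^2\le3\|X\|_F^2$. Since $X\perp D$, the linear map $T:X\mapsto X-D$ from $V_z$ to $\mathcal U$ has norm at most 2.

The space $\mathcal W'$ is orthogonal to diagonal matrices and is fixed by $X\mapsto R'XR'$. So for $X\in V_z$,
$$(I-\Pi_{z'})X=\Pi_{\mathcal W'}\big(R'(TX)R'-R(TX)R\big).$$
The operator $R'\otimes R'-R\otimes R=(R'-R)\otimes R'+R\otimes(R'-R)$ has operator norm at most $2\sqrt\delta$ and Hilbert–Schmidt norm at most $2\sqrt{n\delta}$. This gives $\|M_{zz'}\|_{op}\le16\delta$ and $\operatorname{tr}M_{zz'}\le16n\delta$. The bound $\|M_{zz'}\|_{op}\le1$ is immediate.

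*Lower bound.* The space $\mathcal U$ lies in the sum of $V_z$ and the diagonal matrices. So for $X\in\mathcal H$,
$$\|\Pi_zX\|_F^2\ge\|\Pi_{\mathcal U}X\|_F^2=\|X\|_F^2-\|RXR\|_F^2\ge\|LX\|_F^2 .$$
Summing over an orthonormal basis $(X_a)$ of $\mathcal W'$ gives $\operatorname{tr}M_{zz'}\ge\operatorname{tr}(L\Sigma)$, where $\Sigma=\sum_aX_a^2$.

The matrix $\Sigma$ does not depend on the basis. It is invariant under permutations within the communities of $z'$, and $\Sigma L'=0$. Hence it is block diagonal, and its block on community $l$ is $\lambda_l$ times the corresponding block of $R'$.

The space $\mathcal W'$ is the orthogonal sum of its pieces on pairs of communities. The piece on $(l,j)$, $j\ne l$, has dimension $(n_l'-1)(n_j'-1)$, and its elements place half of their squared norm in the rows of $l$. For $n_l'\ge2$, the piece on $(l,l)$ has dimension at least $\big(\binom{n_l'}2-n_l'\big)_+\ge\frac12(n_l'-1)(n_l'-3)$. Taking the trace of block $l$ of $\Sigma$,
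$$\lambda_l\ge\tfrac12\Big(\sum_{j\ne l}(n_j'-1)+n_l'-3\Big)=\tfrac12(n-K'-2).$$
Singleton blocks of $R'$ vanish, so $\Sigma\succeq\frac12(n-K'-2)R'$. The lower bound follows from $\operatorname{tr}(LR')=(\delta+K-K')/2$.

Finally, $\rho=\operatorname{tr}M_{zz'}+\operatorname{tr}M_{z'z}$ and $\operatorname{tr}\Delta=\operatorname{tr}M_{z'z}-\operatorname{tr}M_{zz'}$. For the last claim, order the pair so that $K'\le K$ and use $n-K'-2\ge n/4$. ∎

The distance $\delta$ is known to be locally comparable to misclassification error (Meilă, 2012). We need a global count that holds for arbitrary community sizes.

**Lemma A.2.** *Suppose the communities of $z$ have size at most $m$. For every $a>0$, summing over all partitions $z'$,*
$$\sum_{z'}e^{-an\delta(z,z')}\le\Big(1+\frac8a\,e^{-an/(16m)}\Big)^{n+1}.$$

**Proof.** Let $i$ and $i'$ be the communities of a node $u$ in $z$ and $z'$, viewed as sets. Row $u$ of $L_z-L_{z'}$ contributes $|i\triangle i'|/(|i||i'|)$ to $\delta$.

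Call $i$ and $i'$ *partners* if $|i\cap i'|>\frac12\max(|i|,|i'|)$. Each community has at most one partner, and partners satisfy $|i'|<2|i|$. Call $u$ *moved* if its two communities are not partners. In that case $|i\triangle i'|\ge\frac12\max(|i|,|i'|)$, so $u$ contributes at least
$$\frac1{2\min(|i|,|i'|)}\ge\frac1{4m}+\frac1{4|i'|}.$$

If $i'$ is the partner of a community $l$ of $z$, the last term is at least $1/(8n_l)$. If $i'$ has no partner, all its nodes are moved, and their last terms sum to $1/4$.

Suppose $z'$ has $j$ communities without partners. Then $z'$ is determined by recording, for each node, one of three things: that it is not moved, the community of $z$ whose partner it joins, or which of those $j$ communities it joins. The sum in the lemma is therefore at most
$$\sum_{j\ge0}e^{-anj/4}\Big[1+e^{-an/(4m)}\Big(j+\sum_le^{-an/(8n_l)}\Big)\Big]^n .$$

Since $e^{-y}\le1/y$, the inner sum is at most $8/a$. With $\beta=8a^{-1}e^{-an/(16m)}$, the bracket is at most $(1+\beta)(1+aj/8)\le(1+\beta)e^{aj/8}$. Finally, using $e^y-1\ge ye^{y/2}$,
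$$\sum_{j\ge0}e^{-anj/8}=1+\frac1{e^{an/8}-1}\le1+\frac8{an}e^{-an/16}\le1+\beta .\qquad∎$$

The last lemma is a standard bound for quadratic forms.

**Lemma A.3.** *Let $\xi$ be standard Gaussian and let $B$ be self-adjoint with $\|B\|_{op}\le1/4$. Then for every $v$,*
$$\log\mathbb E\exp\big(\langle\xi,B\xi\rangle+\langle v,\xi\rangle\big)\le\operatorname{tr}B+2\operatorname{tr}B^2+|v|^2 .$$
*If $B\succeq0$, the same holds under (SG) with $\sigma_{\max}=1$.*

**Proof.** Diagonalize $B$. A coordinate with eigenvalue $\lambda$ and linear coefficient $y$ contributes
$$-\tfrac12\log(1-2\lambda)+\frac{y^2}{2(1-2\lambda)}\le\lambda+2\lambda^2+y^2 .$$
If $B\succeq0$, the expectation equals $\mathbb E\exp\langle\sqrt{2B}\,g+v,\xi\rangle$ for an independent standard Gaussian $g$. Conditioning on $g$ and applying (SG) bounds it by its value for standard Gaussian $\xi$. ∎
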